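\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\fA}{\mathfrak A}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LL}{\mathrm L}

\begin{document}

\title{Multiplicity of eigenvalues and the threefold way}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian real symmetric matrices, with arbitrary mean and covariance, whose spectrum consists of $n$ eigenvalues of multiplicity $m$ with density proportional to $\prod|\lambda_i-\lambda_j|^ae^{-\sum\lambda_i^2/2}$. No symmetry or algebra structure is assumed. For fixed $m$ and large $n$, the positive integers $a$ which occur are exactly those among $1,2,4$ which divide $m$. Every positive integer occurs for a suitable multiplicity exponential in $n$. For $a>4$ and matrices with an independent real diagonal, exponential multiplicity is necessary. We also prove a converse to Kramers degeneracy. If $n/\log n\ge Cm^{10}$, a linear space of real symmetric matrices of size $mn$ whose multiplicities are all divisible by $m$ has dimension at most $n+\gcd(m,4)\,n(n-1)/2$. Equality holds only for the real, complex or quaternionic Hermitian matrices.
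\end{abstract}

\section{Introduction}

The eigenvalues of the Gaussian orthogonal, unitary and symplectic ensembles have the density
\begin{equation}\label{law}
c_{n,a}\prod_{i<j}|\lambda_i-\lambda_j|^a\exp\Big(-\frac12\sum_{i=1}^n\lambda_i^2\Big),
\end{equation}
with $a=1,2,4$. Dyson \cite{Dy} derived these three cases from the symmetries of the matrices. The density makes sense for all $a>0$, and matrices have often been sought for the other values. The tridiagonal matrices of Dumitriu and Edelman \cite{DE} cover all of them, with $\chi$-distributed entries. Related matrix diffusions are studied in \cite{HP,HIM}. Edelman \cite{Ed} proposed a formal calculus of $a$-dimensional Gaussian entries.

Written as real matrices, the three classical ensembles have eigenvalues of multiplicity $1,2,4$. One may therefore hope that a larger multiplicity produces a larger exponent. Bakry and Zani \cite{BZ} tested this on matrices over Clifford algebras. They obtained arbitrarily large multiplicities, while the exponent stayed in $\{1,2,4\}$ and followed Bott's periodicity. The octonions give $a=8$ for $n=2$, see \cite{Li,Fo}. These computations leave open whether the failure comes from the algebras that were tried, or from a constraint on all Gaussian matrices.

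We address this question with no structure assumed. For $n\ge2$ and $a>0$, call \emph{$(n,m,a)$-model} a real symmetric matrix $H$ of size $mn$ with jointly Gaussian entries, whose spectrum is a sample of \eqref{law} with each point repeated $m$ times. The \emph{classical} models are, up to orthogonal conjugation, the real forms of the three ensembles above, repeated $m/a$ times. Throughout,
$$\beta(m)=\gcd(m,4),\qquad M_n(a)=n+\frac a2\,n(n-1),$$
and $C$ denotes absolute constants.

\begin{theorem}\label{thm.gauss}
Let $m\ge1$.
\begin{enumerate}
\item There is $n_0(m)$ such that, for $n\ge n_0(m)$ and a positive integer $a$, an $(n,m,a)$-model exists if and only if $a\in\{1,2,4\}$ and $a$ divides $m$.
\item If $(n_k,m,a_k)$-models exist with $n_k\to\infty$ and $a_k\to a\in(0,\infty)$, then $\beta(m)/a$ is an integer.
\item If $n/\log n\ge Cm^{10}$, every $(n,m,a)$-model has $a\le\beta(m)$, with equality only for the classical model.
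\item For every $n\ge3$ and $a>0$, an $(n,m,a)$-model for which $\E H^2$ is a scalar matrix is classical.
\end{enumerate}
\end{theorem}

The third point comes from a statement of linear algebra. Call a linear space of real symmetric matrices \emph{$m$-degenerate} if, for each of its elements, all eigenvalue multiplicities are divisible by $m$. For $K=\bR,\bC$ or $\bH$ acting on $\bR^m$, let $\cH_n(K)$ be the space of Hermitian $n\times n$ matrices over $K$, acting on $\bR^{mn}$.

\begin{theorem}\label{thm.space}
Let $V$ be an $m$-degenerate space of matrices of size $mn$, with $n\ge2$, and let $\beta=\beta(m)$. Then
\begin{equation}\label{rough}
\dim V\le \frac\beta2n^2+Cm\,n^{3/2}\sqrt{\log n}.
\end{equation}
If $n/\log n\ge Cm^{10}$, then $\dim V\le M_n(\beta)$. In that range, equality holds if and only if $V$ is orthogonally conjugate to $\cH_n(K)$ with $\dim K=\beta$.
\end{theorem}

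The case $m=4$ contains a converse to Kramers' theorem. For large $n$, a real linear space of complex Hermitian matrices of size $2n$ with even multiplicities has dimension at most $2n^2-n$. This dimension is reached only by the space of all Hermitian matrices commuting with an antiunitary map of square $-1$.

Degeneracy alone does not imply symmetry. For example, the block tridiagonal matrices with scalar diagonal blocks and left multiplications by octonions next to the diagonal form an $8$-degenerate space which commutes only with scalars. Kippenhahn had conjectured that degeneracy forces reducibility, and Laffey \cite{La} disproved it. A version with matrix coefficients is true \cite{KV}. The opposite problem, on spaces without multiple eigenvalues, is treated in \cite{Lax,FRS}.

For $n=2$, the largest dimension of an $m$-degenerate space is $\rho(m)+2$, where $\rho$ is the Hurwitz--Radon function \cite{Hu,Ra}:
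$$\rho(m)=8b+2^c\quad\text{if } m=2^{4b+c}\times\text{odd},\quad 0\le c\le3 .$$
Theorem~\ref{thm.space} says that $\rho(m)$ is replaced by $\gcd(m,4)$ when $n$ is large. The function $\rho$ still governs the cost of the other exponents. Say that a model has an \emph{independent real diagonal} if $H=\operatorname{diag}(g_1I_m,\dots,g_nI_m)+B$, where the $g_i$ are independent standard Gaussian variables, independent of $B$. The entries of $B$ may be correlated in any way.

\begin{theorem}\label{thm.exp}
If $a$ is a positive integer and $\rho(m)\ge a(n-1)$, there is an $(n,m,a)$-model with an independent real diagonal. One may take $m=2^{\lceil a(n-1)/2\rceil}$. Conversely, for real $a>4$, every $(n,m,a)$-model with an independent real diagonal has $m\ge2^{(a-4)n/8}$.
\end{theorem}

The existence part is a short consequence of \cite{DE}, and the new content is the lower bound. Three questions remain open. We do not decide whether the non-integer values $\beta(m)/j$ allowed by Theorem~\ref{thm.gauss} occur for large $n$; the only one larger than $1$ is $4/3$. Without the diagonal, our lower bound for $a>4$ is only $m\ge (a-4)\sqrt{n/\log n}/C$, which follows from \eqref{rough}. Finally, we do not claim that the threshold in Theorem~\ref{thm.space} is optimal.

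The paper is organized as follows. Section~\ref{sec.prel} collects elementary facts on degenerate spaces. In Section~\ref{sec.block} we deform such a space into one with independent blocks, and prove Theorem~\ref{thm.exp}. Deformations of this kind are a known tool for Gerstenhaber-type problems, see \cite{DKK}. In Section~\ref{sec.third} we compare, in the spirit of \cite{BZ}, the generator on the spectrum with Gaussian calculus on the matrices. This leads to Jordan algebras \cite{JNW}. In Section~\ref{sec.bounded} we recover an algebra of approximate symmetries from the law of the spectrum. Sections~\ref{sec.rect} and~\ref{sec.largest} contain the proof of Theorem~\ref{thm.space}.

\section{Degenerate spaces and conformal spaces}\label{sec.prel}

Call \emph{$m$-pencil} a linear space of real symmetric matrices which contains a positive definite matrix, and all of whose elements have rank divisible by $m$. This notion is invariant under congruences $X\mapsto gXg^t$. A space containing $I$ is an $m$-pencil exactly when it is $m$-degenerate.

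\begin{lemma}\label{lem.limit}
Let $V_k\to V$ be spaces of symmetric matrices of the same dimension, and suppose that $V$ contains a positive definite matrix. Each of the following properties passes from the $V_k$ to $V$:
\begin{enumerate}
\item being an $m$-pencil;
\item every singular positive semidefinite element has a kernel of dimension at least $\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a convergent sequence of congruences, all the spaces contain $I$. The first property then says that all multiplicities are divisible by $m$. The second says that the lowest eigenvalue always has multiplicity at least $\mu$. Both are closed conditions.
\end{proof}

A linear space $\cV$ of maps from $\bR^\mu$ to a Euclidean space $F$ is \emph{conformal} if $Y^tY$ is scalar for all $Y\in\cV$. Evaluation at a non-zero vector is then injective, so $\dim\cV\le\dim F$. We call $\cV$ \emph{square} if $\dim F=\mu$. The Hurwitz--Radon theorem states that the largest dimension of a square conformal space is $\rho(\mu)$. Note that
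$$\rho(\mu)=\beta(\mu)\ \text{ unless } 8\mid\mu,\qquad \rho(2^p)\ge2p,\qquad \rho(\mu)\le2\log_2\mu+2.$$
If a square conformal space contains $I$, then $Y+Y^t$ is scalar for each of its elements. It is therefore stable under transposition, and is spanned by $I$ and by anticommuting skew-symmetric matrices of square $-I$.

A conformal algebra $K\subset\operatorname{End}(\bR^m)$ containing $I$ is a division algebra. It is thus $\bR$, $\bC$ or $\bH$, and its dimension determines it up to orthogonal conjugation. Its commutant $\fA$ is a simple algebra, stable under transposition, with irreducible module $\bR^m$ and commutant $K$. The space $\cH_n(K)$ consists of the symmetric matrices commuting with $\fA$ on $(\bR^m)^n$. Its dimension is $M_n(\dim K)$.

A square conformal space is \emph{maximal} if it lies in no larger one. If $\beta(m)\le2$, every square conformal space on $\bR^m$ of dimension $\beta(m)$ is maximal. The algebra $\bH$ is always maximal. Indeed, a further generator would anticommute with $i,j,k$, hence with $ijk=-I$.

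\begin{lemma}\label{lem.vectors}
Consider finitely many square conformal spaces on $\bR^\mu$, each of dimension at most $\beta=\beta(\mu)$. There are vectors $e_1,\dots,e_{\mu/\beta}$ such that, for each of these spaces $\cV$, the map $(Z_c)\mapsto\sum_cZ_ce_c$ is injective on $\cV^{\mu/\beta}$.
\end{lemma}

\begin{proof}
Injectivity is a Zariski open condition on the vectors, so it suffices to treat one space. We may suppose that it contains $I$. If its dimension is $b$, it defines a module over the standard Clifford algebra with $b-1$ generators. For $b=1,2,3,4$, the irreducible modules have dimension $1,2,4,4$. Hence $\bR^\mu$ has at least $\mu/\beta$ irreducible summands. Choose non-zero vectors $e_c$ in distinct summands.
\end{proof}

On symmetric matrices of size $mn$, put $\tau=\frac1m\tr$ and $|X|^2=\tau(X^2)$.

\begin{proposition}\label{prop.support}
An $(n,m,a)$-model is the standard Gaussian vector, for the norm $|\cdot|$, of an $m$-degenerate space $V$. This space contains $I$ and has dimension $M_n(a)$.
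\end{proposition}

\begin{proof}
Put $M=M_n(a)$. By homogeneity of \eqref{law}, $\E e^{-s|H|^2}=(1+2s)^{-M/2}$. Choose an orthonormal basis in which the coordinates of $H$ are independent, with means $\nu_i$ and variances $v_i$. Taking logarithmic derivatives gives
$$\sum_i\frac{v_i}{1+2sv_i}+\sum_i\frac{\nu_i^2}{(1+2sv_i)^2}=\frac M{1+2s}.$$
Comparing poles and values at infinity, all $\nu_i$ vanish, $M$ of the $v_i$ equal $1$, and the others vanish. The support $V$ is $m$-degenerate, since the condition on multiplicities is closed. Finally, $\tau(H)=\sum\lambda_i$ has variance $n=|I|^2$. This variance is the squared norm of the projection of $I$ on $V$, so $I\in V$.
\end{proof}

\section{Block pencils and matrices with a real diagonal}\label{sec.block}

Let $E_1\oplus\dots\oplus E_S$ be an orthogonal decomposition, with projections $P_j$. A \emph{block pencil} is an $m$-pencil consisting of all symmetric matrices with scalar diagonal blocks and with $X_{ij}\in\cV_{ij}$ for $i\neq j$, where the $\cV_{ij}=\cV_{ji}^t\subset\operatorname{Hom}(E_j,E_i)$ are given linear spaces.

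We call $j$ a \emph{vertex} of size $\dim E_j$, and $\cV_{ij}$ an \emph{edge}. Sizes are multiples of $m$. A vertex is \emph{simple} if its size is $m$. If $F$ is a sum of spaces $E_l$ with $l\ne j$, we write $\cW_j\subset\operatorname{Hom}(E_j,F)$ for the sum of the corresponding $\cV_{lj}$.

\begin{proposition}\label{prop.deg}
To every $m$-pencil $V$ one can associate a block pencil $W$ of the same dimension, on the same space, with the following property.
\begin{quote}
$(*)$ Let $X\in W$ be supported on $E_j\oplus\dots\oplus E_S$, with invertible block on $E_{j+1}\oplus\dots\oplus E_S$. Then its Schur complement on $E_j$ is scalar.
\end{quote}
Up to a block diagonal congruence, for $i<j$,
\begin{equation}\label{leading}
\cV_{ij}=\{X_{ij}:\ X\in V,\ X_{kl}=0\text{ for all $k\le l$ with $(k,l)<(i,j)$}\},
\end{equation}
in the lexicographic order. If $V$ contains mutually orthogonal projections of rank $m$ with sum $I$, one may take the $E_j$ to be their ranges, in any order, and no congruence is needed.
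\end{proposition}

\begin{proof}
Put $V_0=V$. Let $E_1$ be a kernel of smallest dimension among singular positive semidefinite elements of $V_0$. If $E_1$ is not the whole space, then $V_1=\{X\in V_0:XE_1=0\}$ is an $m$-pencil on $E_1^\perp$. Continue in the same way to obtain $E_j$ and $V_j$. The choice described in the last assertion is of this form.

Define $\cV_{ij}$ by \eqref{leading} for $i\le j$, and let $W$ be the direct sum of these spaces of blocks. Let $g_t=\sum_jt^{3^{-j}}P_j$. The numbers $3^{-i}+3^{-j}$, $i\le j$, decrease strictly in the lexicographic order. Hence $W=\lim_{t\to\infty}g_tVg_t$. Likewise, the part of $W$ supported on $E_j\oplus\dots\oplus E_S$ is the limit of $g_tV_{j-1}g_t$.

Each $\cV_{jj}$ contains a positive definite matrix, so Lemma~\ref{lem.limit} applies. Thus $W$ is an $m$-pencil. Moreover, on $E_j\oplus\dots\oplus E_S$, its singular positive semidefinite elements have kernels of dimension at least $\dim E_j$. This forces $\dim\cV_{jj}=1$, since otherwise $\cV_{jj}$ would contain a non-zero singular positive semidefinite matrix. A block diagonal congruence then gives $\cV_{jj}=\bR P_j$.

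Let $X$ be as in $(*)$, with positive definite lower block. Add a multiple of $P_j$ so that the Schur complement becomes singular and positive semidefinite. Its kernel must then be all of $E_j$, so the Schur complement was scalar. The general case follows because the Schur complement is a rational function of $X$.
\end{proof}

In the next three lemmas we work in a block pencil.

\begin{lemma}\label{lem.schur}
Let $i\ne j$ be simple vertices and let $F$ be a sum of other vertex spaces. Let $Y_i\in\cW_i$ and $Y_j\in\cW_j$, and let $Z$ be a small element of the pencil supported on $F$. Then the space
$$\cV_{ij}+\bR\,Y_i^t(I+Z)^{-1}Y_j$$
is conformal. In particular $\cV_{ij}$ is conformal. If it is maximal, it contains $Y_i^tZ^pY_j$ for all $p\ge0$.
\end{lemma}

\begin{proof}
Take $X_{ij}\in\cV_{ij}$, put $I+Z$ on $F$, and form the Schur complement on $E_i\oplus E_j$. This gives matrices
$$\begin{pmatrix}A+t&B\\B^t&A'+t'\end{pmatrix},\qquad B=X_{ij}-Y_i^t(I+Z)^{-1}Y_j,$$
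of rank divisible by $m$ for all $t,t'$. So $A-B(A'+t')^{-1}B^t$ is scalar for large $t'$. The coefficient of $1/t'$ shows that $BB^t$ is scalar. Rescaling $Y_i$ gives the first assertion, and expanding in $Z$ gives the last one.
\end{proof}

\begin{lemma}\label{lem.triangle}
Let $o,i,j$ be simple vertices whose three edges have the same dimension. Suppose that $\cV_{oi}\cV_{ij}\subset\cV_{oj}$ and $\cV_{oj}\cV_{ji}\subset\cV_{oi}$. Identify $E_i$ and $E_j$ with $E_o$ so that $I$ belongs to $\cV_{oi}$ and to $\cV_{oj}$. Then the three edges are one and the same conformal algebra.
\end{lemma}

\begin{proof}
The first inclusion gives $\cV_{ij}=\cV_{oj}$. This space is stable under transposition, so it equals $\cV_{ji}$. The second inclusion gives $\cV_{oj}=\cV_{oi}$, and the first now says that this space is stable under products.
\end{proof}

The next lemma is the reason why the number $4$ cannot be exceeded. Consider a subdivision of the complete graph $K_4$, made of simple vertices and non-zero edges, with branch vertices $0,1,2,3$. Call \emph{rim} the three paths joining $1$ to $2$, $2$ to $3$, and $3$ to $1$.

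\begin{lemma}\label{lem.K4}
Choose one edge on each path of the rim. If these three edges have dimension at least $4$, they have dimension exactly $4$ and are maximal.
\end{lemma}

\begin{proof}
First consider any cycle, and choose orthogonal elements on all its edges but one. By a block diagonal orthogonal conjugation, make them equal to $I$. Apply Lemma~\ref{lem.schur}, with $Z$ a small multiple of the adjacency matrix of the interior of this path. It shows that the remaining edge and $I$ span a conformal space. Hence every product of elements around a cycle has scalar symmetric part.

Now remove the three chosen edges. What remains is a spanning tree of the subdivision, and we normalize one element on each of its edges to be $I$. Let $A,B,C$ belong to the three chosen edges, oriented along the rim. By the first paragraph,
$$A,\quad B,\quad C,\quad AB,\quad BC,\quad CA,\quad ABC$$
have scalar symmetric parts. Let $x,y,z$ be the skew-symmetric parts of $A,B,C$. Their pairwise anticommutators are scalar. So the sum $\Sigma$ of the three spaces of skew-symmetric parts is conformal, and orthogonal elements of $\Sigma$ anticommute.

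Each of the three spaces has dimension at least $3$, so we may choose $x,y,z$ mutually orthogonal and of square $-I$. Then $xyz$ is symmetric, and the condition on $ABC$ gives $xyz=\pm I$. No non-zero element can anticommute with $x$, $y$ and $z$, so $\dim\Sigma=3$. Each of the three edges is therefore the quaternion algebra $\bR I+\Sigma$.
\end{proof}

Call an edge between simple vertices \emph{heavy} if its dimension exceeds $\beta(m)$. Heavy edges exist only if $8\mid m$, and they have dimension at least $5$. A theorem of Dirac \cite{Di} states that a graph with $s\ge2$ vertices and at least $2s-2$ edges contains a subdivision of $K_4$. Lemma~\ref{lem.K4} therefore gives the following.

\begin{corollary}\label{cor.heavy}
Among $s\ge2$ simple vertices, there are at most $2s-3$ heavy edges.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm.exp}]
By \cite{DE}, the law \eqref{law} is that of the spectrum of the tridiagonal matrix with independent entries, standard Gaussian on the diagonal and $\chi_{ak}/\sqrt2$, $k=n-1,\dots,1$, next to it. If $\rho(m)\ge a(n-1)$, choose square conformal spaces of dimensions $ak$ on $\bR^m$. They carry independent Gaussian elements $B_k$ with $B_k^tB_k=\frac12\chi_{ak}^2I$. Form the block tridiagonal matrix with diagonal blocks $g_iI$ and with the $B_k$ next to them. A block diagonal orthogonal conjugation turns it into $m$ copies of the matrix of \cite{DE}.

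Conversely, consider a model with an independent real diagonal and $a>4$. Its support contains the $n$ diagonal projections. Propositions~\ref{prop.support} and~\ref{prop.deg} and Corollary~\ref{cor.heavy} give
$$M_n(a)\le M_n(\beta(m))+(2n-3)\big(\rho(m)-\beta(m)\big).$$
So $8\mid m$, and $2\log_2m-2\ge\rho(m)-4\ge(a-4)n/4$.
\end{proof}

\section{The third power sum and Jordan algebras}\label{sec.third}

Let $H$ be an $(n,m,a)$-model, with support $V$ of dimension $M=M_n(a)$. Write $H=\sum_Ag_AX_A$, where $(X_A)$ is an orthonormal basis of $V$ for $|\cdot|$. Let $\Pi$ be the orthogonal projection on $V$, and let $X\circ X'=\frac12(XX'+X'X)$. Put
$$y=\frac Mn=1+\frac a2(n-1),\qquad Q=\E H^2-yI,$$
$$t=\sum_{A,B,C}\tau(X_AX_BX_C)^2,\qquad J=\sum_{A,B}\big|(1-\Pi)(X_A\circ X_B)\big|^2 .$$
Then $\tau(Q)=0$. The number $J$ vanishes exactly when $V$ is a Jordan algebra.

\begin{proposition}\label{prop.identity}
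One has
\begin{equation}\label{defect}
2J=3|\Pi Q|^2-|Q|^2,\qquad 2|Q|^2\le(m+1)M .
\end{equation}
For bounded $m$ and $a$, one also has $2t=yM+O(n^2)$.
\end{proposition}

\begin{proof}
The operator
$$\LL=\sum_i\partial_i^2+\sum_i\Big(\sum_{j\ne i}\frac a{\lambda_i-\lambda_j}-\lambda_i\Big)\partial_i$$
is symmetric for \eqref{law}, with carr\'e du champ $\sum_i(\partial_if)^2$. On the power sums $p_k=\sum\lambda_i^k$, it gives
$$\LL p_1=-p_1,\qquad \LL p_3=6yp_1-3p_3,$$
$$\LL p_4=(8y+4)p_2+2a(p_1^2-p_2)-4p_4 .$$
Since $\E p_1^2=n$ and $\E p_2=M$, we obtain
\begin{equation}\label{p4}
\E p_4=2yM+M+\tfrac a2(n-M).
\end{equation}
Also, $f=p_3-3yp_1$ satisfies $\LL f=-3f$. Hence
\begin{equation}\label{spectral}
\E f^2=3\,\E|H^2-yI|^2 .
\end{equation}

We now compute both sides of \eqref{spectral} from the Gaussian variables. The component of $f$ in the third Wiener chaos has variance $6t$, and its component in the first chaos is $3\tau(QH)$. Therefore
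\begin{equation}\label{wick}
\E f^2=6t+9|\Pi Q|^2,\qquad \E|H^2-yI|^2=|Q|^2+2t+2J .
\end{equation}
This proves the identity in \eqref{defect}.

Wick's formula also gives
$$\E p_4=2yM+2|Q|^2+\sum_{A,B}\tau(X_AX_BX_AX_B).$$
As in \cite{BBH}, the crossing term is controlled by the covariance. The tensor
$$T_{ijkl}=\frac1m\sum_A(X_A)_{ij}(X_A)_{kl}$$
is the matrix of $\Pi$, so the squares of its entries add up to $M$. The crossing term equals $m\sum T_{ijkl}T_{jkli}$, and its absolute value is at most $mM$. Comparing with \eqref{p4} gives the inequality in \eqref{defect}.

Finally, $\E|H^2-yI|^2=\E p_4-yM=yM+O(n^2)$, while $|Q|^2$ and $J$ are $O(n^2)$. The estimate on $t$ follows from \eqref{wick}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.gauss}, point 4]
Here $Q=0$, so $V$ is a Jordan algebra containing $I$. It contains the spectral projections $P_1,\dots,P_n$ of an element with $n$ distinct eigenvalues. It is stable under $X\mapsto P_iXP_j+P_jXP_i$, and $P_iVP_i=\bR P_i$ by the condition on ranks. So $V$ is a block pencil with simple vertices. Moreover $\cV_{ij}\cV_{jk}\subset\cV_{ik}$ for distinct $i,j,k$.

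The graph of non-zero edges is connected. Otherwise, $H$ would be a direct sum of two independent matrices, each with an independent Gaussian scalar component. Two of the $\lambda_i$ would then be within $\epsilon$ of each other with probability at least $c\epsilon$. But \eqref{law} gives a probability $O(\epsilon^{1+a})$.

Non-zero elements of edges are invertible. The inclusions thus show that all edges are non-zero and have the same dimension. Identify every $E_j$ with $E_1$ through an orthogonal element of $\cV_{1j}$. Since $n\ge3$, Lemma~\ref{lem.triangle} gives $V=\cH_n(K)$.
\end{proof}

\section{Gaussian matrices with bounded multiplicity}\label{sec.bounded}

We prove point 2 of Theorem~\ref{thm.gauss}. We consider a sequence of models with $m$ fixed, $n\to\infty$, and exponents tending to $a\in(0,\infty)$. We pass to subsequences freely. Put $N=mn$ and $d=m^2/a$. The aim is to show that $d$ is the dimension of a semisimple algebra whose irreducible modules have dimensions divisible by $m$.

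On all real $N\times N$ matrices, we use the scalar product $\langle Z,Z'\rangle=\tr(Z^tZ')/N$, with norm $\|\cdot\|_2$. The operator norm is $\|\cdot\|$. The unnormalized Euclidean norm of a matrix or tensor is $\|\cdot\|_{HS}$. Consider the symmetric operator
$$\cS(Z)=\frac1y\sum_AX_AZX_A .$$
Choose an orthonormal basis $(Z_\alpha)$ of eigenvectors, with eigenvalues $\sigma_\alpha$ in decreasing order of absolute value.

\begin{lemma}\label{lem.projector}
The number $d$ is an integer. One has $\sigma_\alpha\to1$ and $\|Z_\alpha\|=O(1)$ for $\alpha\le d$, and $\sigma_{d+1}\to0$. Moreover,
\begin{equation}\label{tensor}
\frac myT_{ijkl}=\frac1N\sum_{\alpha\le d}\Big((Z_\alpha)_{ik}(Z_\alpha)_{jl}+(Z_\alpha)_{il}(Z_\alpha)_{jk}\Big)+\Lambda_{ijkl},
\end{equation}
where $\|\Lambda\|_{HS}\to0$.
\end{lemma}

\begin{proof}
The trace of $\cS^k$ is $y^{-k}\sum\big(\tr X_{A_1}\cdots X_{A_k}\big)^2$. By Proposition~\ref{prop.identity},
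$$\sum_\alpha\sigma_\alpha^2=\frac{m^2M}{y^2}\longrightarrow2d,\qquad \sum_\alpha\sigma_\alpha^3=\frac{m^2t}{y^3}\longrightarrow d .$$
We may suppose that $\sigma_\alpha\to\theta_\alpha$ for each $\alpha$. Since $\sum_{\alpha>r}|\sigma_\alpha|^3=O(r^{-1/2})$, we have $\sum\theta_\alpha^3=d$.

For unit vectors $u,v$, the Cauchy--Schwarz and Bessel inequalities give $\|\cS(uv^t)\|\le m/y$. The singular value decomposition then gives $\|\cS Z\|\le(mN/y)\|Z\|_2$. So $\|Z_\alpha\|=O(1)$ whenever $\theta_\alpha\ne0$.

Define the tensors
$$(e_\alpha)_{ijkl}=\frac1N(Z_\alpha)_{ik}(Z_\alpha)_{jl},\qquad (e'_\alpha)_{ijkl}=(e_\alpha)_{ijlk}.$$
Each of the two families is orthonormal. The spectral decomposition of $\cS$ and the symmetry of $T$ in $k,l$ give
$$\frac myT=\sum_\alpha\sigma_\alpha e_\alpha=\sum_\alpha\sigma_\alpha e'_\alpha .$$
If $\theta_\alpha\theta_\gamma\ne0$, the scalar product of $e_\alpha$ and $e'_\gamma$ is $N^{-2}\tr(Z_\alpha Z_\gamma^tZ_\alpha Z_\gamma^t)=O(1/N)$. Bessel's inequality for the two families together yields $2\sum\theta_\alpha^2\le2d$.

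By \eqref{defect}, $\|Q/y\|_2\to0$. So, for every sequence $Z$ bounded in operator norm,
\begin{equation}\label{dirichlet}
\frac1y\sum_A\|X_AZ-ZX_A\|_2^2=2\langle Z,Z-\cS Z\rangle+o(1).
\end{equation}
Hence $\theta_\alpha\le1$, and
$$d=\sum\theta_\alpha^3\le\sum\theta_\alpha^2\le d .$$
Thus exactly $d$ of the $\theta_\alpha$ equal $1$, and the others vanish. Bessel's inequality is then an equality in the limit, which is \eqref{tensor}.
\end{proof}

For $z\in\bR^d$, put $Z(z)=\sum_{\alpha\le d}z_\alpha Z_\alpha$. By Lemma~\ref{lem.projector}, the right side of \eqref{dirichlet} is twice the squared distance from $Z$ to $Z(\bR^d)$, up to $o(1)$. The bounded sequences for which the left side tends to $0$ include $I$, and are stable under products and transposition.

Along a subsequence, the coordinates of the projections of $I$, $Z_\alpha^t$ and $Z_\alpha Z_\gamma$ on $Z(\bR^d)$ converge. Their limits define a unit, an involution and a product on $\bR^d$, such that
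$$\|Z(z)Z(z')-Z(zz')\|_2\to0,\qquad \|Z(z)^t-Z(z^t)\|_2\to0 .$$
Since operator norms are bounded, associativity passes to the limit. So do the identities $\langle zz',z''\rangle=\langle z',z^tz''\rangle=\langle z,z''z'^t\rangle$.

Left multiplication realizes this algebra $\mathfrak B$ as an algebra of real matrices stable under transposition. It is therefore a direct sum of matrix algebras over $\bR$, $\bC$ or $\bH$. For the $i$-th summand, let $\beta_i$ be the dimension of the division algebra and $m_i$ that of the irreducible module. Then
\begin{equation}\label{wedderburn}
d=\sum_i\frac{m_i^2}{\beta_i},\qquad \beta_i\mid\gcd(m_i,4).
\end{equation}

\begin{lemma}\label{lem.divides}
Every $m_i$ is divisible by $m$.
\end{lemma}

\begin{proof}
Let $p$ be a minimal symmetric idempotent of the $i$-th summand. The map $z\mapsto zp$ is an orthogonal projection of rank $m_i$ on $\mathfrak B$. Let $g$ be a standard Gaussian vector of $\bR^N$, and put $u=Z(p)g/\sqrt N$. Its covariance $\Sigma$ satisfies $\|\Sigma\|=O(1/N)$.

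The scalar product of $Z(z)u$ and $Z(z')u$ converges in probability to $\langle zp,z'p\rangle$. So the Gram matrix of $Z_1u,\dots,Z_du$ converges to a projection of rank $m_i$. Consequently, the matrix
$$R=\sum_{\alpha\le d}(Z_\alpha u)(Z_\alpha u)^t$$
has $m_i$ eigenvalues tending to $1$, and its other eigenvalues tend to $0$.

Contracting the indices $k,l$ of \eqref{tensor} with $uu^t$ gives
$$\frac{mN}y\,\Pi(uu^t)=2R+N\Lambda(uu^t).$$
As an operator on matrices for the norm $\|\cdot\|_{HS}$, $\Lambda$ has norm $O(1/N)$, because all the other terms of \eqref{tensor} do. By Wick's formula,
$$\E\|N\Lambda(uu^t)\|_{HS}^2\le N^2\|\Lambda(\Sigma)\|_{HS}^2+2N^2\|\Sigma\|^2\|\Lambda\|_{HS}^2=O(1/N)+o(1).$$
So, for large $n$, $V$ contains a matrix with exactly $m_i$ eigenvalues larger than $1/2$. Since $V$ is $m$-degenerate, $m$ divides $m_i$.
\end{proof}

Write $m_i=k_im$. Then $\beta_i$ divides $k_i\beta(m)$, and \eqref{wedderburn} shows that
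$$\frac{\beta(m)}a=\sum_i\frac{k_i^2\beta(m)}{\beta_i}$$
is an integer. This proves point 2 of Theorem~\ref{thm.gauss}.

\section{Rectangular blocks}\label{sec.rect}

The block pencil of a general degenerate space may have large vertices, to which Corollary~\ref{cor.heavy} does not apply. The following estimate handles them.

\begin{proposition}\label{prop.rect}
Let $\cW_1,\dots,\cW_s$ be linear subspaces of $\operatorname{Hom}(\bR^\mu,F)$. Suppose that the block matrix $(Y_i^tY_j+t_i\delta_{ij}I)$ has rank divisible by $\mu$, for all $Y_j\in\cW_j$ and $t_j\in\bR$. Then
$$\sum_j\dim\cW_j\le\frac{\beta(\mu)}\mu\,s\dim F+10\sqrt s\,\dim F+2\mu s .$$
\end{proposition}

\begin{proof}
Write $\beta=\beta(\mu)$. Taking only one $Y_j$ non-zero shows that each $\cW_j$ is conformal. We shall remove a few indices, so that most of the spaces $G^t\cW_j$, with $G\in\cW_i$, have dimension at most $\beta$.

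\emph{An auxiliary block pencil.} Let $G_1,\dots,G_r$ be isometries with mutually orthogonal ranges, taken from $r$ different spaces $\cW_i$. Write $G=(G_l)$, and $Y=(Y_j)$ where $j$ runs over the other indices. For matrices $D,D'$ made of scalar diagonal blocks, apply the hypothesis to $(G,\epsilon Y)$ with suitable $t_i$, and divide by $\epsilon$. We find that
$$\begin{pmatrix}D&G^tY\\Y^tG&D'+\epsilon Y^tY\end{pmatrix}$$
has all its multiplicities divisible by $\mu$. This remains true at $\epsilon=0$, where these matrices form a $\mu$-pencil containing the diagonal projections.

Apply Proposition~\ref{prop.deg}, with the vertices $G_1,\dots,G_r$ placed first. The edge between $G_l$ and $j$ is $G_l^t\cW_j^{(l-1)}$, where
$$\cW_j^{(l)}=\{Y\in\cW_j:\ G_1^tY=\dots=G_l^tY=0\}.$$
These edges are square conformal spaces. By Corollary~\ref{cor.heavy}, fewer than $2s$ of them have dimension larger than $\beta$.

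\emph{Choice of the isometries.} Put $h=\lceil4\sqrt s\,\rceil$, and suppose that $G_1,\dots,G_l$ have been chosen. For unused indices $i\ne j$, say that $i$ \emph{hits} $j$ if $\dim G^t\cW_j^{(l)}>\beta$ for some $G\in\cW_i^{(l)}$. A generic $G\in\cW_i^{(l)}$ then works for all the $j$ that $i$ hits. If some $i$ hits at least $h$ indices, normalize such a $G$ and take it as $G_{l+1}$. Otherwise, stop.

After $r$ steps, the auxiliary pencil has at least $r(h-r)$ heavy edges. For $r=\lceil\sqrt s\,\rceil$ this is at least $2s$. So the procedure stops at some $r<\sqrt s$.

Put $\cW'_j=\cW_j^{(r)}$. The used indices contribute at most $\sqrt s\dim F$ to the sum. For the unused ones,
\begin{equation}\label{pinning}
\sum_j(\dim\cW_j-\dim\cW'_j)=\sum_{j,l}\dim G_l^t\cW_j^{(l-1)}\le\beta rs+2\mu s .
\end{equation}

\emph{The remaining spaces.} Each unused index now hits fewer than $h$ others. Every subgraph of the corresponding undirected graph has a vertex of degree at most $2h-2$. So the unused indices can be split into at most $2h-1\le9\sqrt s$ classes, within which no index hits another.

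Fix a class and order it. Let $F_j^-$ be the span of the ranges of the elements of the $\cW'_i$, for $i$ before $j$ in the class. Define $F_j^+$ in the same way with $i=j$ included. Let $\cW_j^0$ be the space of elements of $\cW'_j$ with range orthogonal to $F_j^-$. It is conformal, so
$$\dim\cW_j^0\le\dim F_j^+-\dim F_j^- .$$
These numbers add up to at most $\dim F$ over the class.

Choose finitely many elements $G$ of the earlier spaces whose ranges span $F_j^-$. Each $G^t\cW'_j$ is a square conformal space of dimension at most $\beta$. Take for these spaces the vectors $e_c$ of Lemma~\ref{lem.vectors}. If $Y_c\in\cW'_j$ and $\sum_cY_ce_c$ is orthogonal to $F_j^-$, then $G^tY_c=0$ for all $G$ and $c$. This means that every $Y_c$ is in $\cW_j^0$. Therefore
$$\frac\mu\beta\big(\dim\cW'_j-\dim\cW_j^0\big)\le\dim F_j^-\le\dim F-r\mu .$$
Summing over all classes,
$$\sum_j\dim\cW'_j\le\frac\beta\mu\,s(\dim F-r\mu)+9\sqrt s\,\dim F .$$
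It remains to add \eqref{pinning} and the contribution of the used indices.
\end{proof}

\section{The largest degenerate spaces}\label{sec.largest}

We now prove Theorem~\ref{thm.space}. Adding $I$ to an $m$-degenerate space keeps it $m$-degenerate, so we may suppose that $I\in V$. Let $W$ be the block pencil given by Proposition~\ref{prop.deg}, and let $\beta=\beta(m)$.

Let $s$ be the number of simple vertices, and put $f=n-s$. The other vertices have total size $mf$. Let $q$ be the number of pairs of simple vertices whose edge has dimension less than $\beta$.

\subsection{Counting dimensions}

\begin{proposition}\label{prop.count}
For $n\ge2$,
$$\dim W\le\frac\beta2n^2-\frac\beta4f^2-q+Cm\,n^{3/2}\sqrt{\log n}.$$
\end{proposition}

\begin{proof}
The diagonal contributes at most $n$. By Corollary~\ref{cor.heavy}, the edges between simple vertices contribute at most $\frac\beta2s^2-q+2mn$.

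Let $F$ be the sum of the other vertex spaces. A Schur complement with respect to $I_F$ shows that Proposition~\ref{prop.rect} applies to the edges from the simple vertices to $F$. They contribute at most $\beta sf+12mn^{3/2}$.

For the edges inside $F$, keep the order of the vertices. Choose a middle vertex such that the vertices before it, and those after it, each have total size at most $mf/2$. Let $mf_1$ be the total size of the vertices before it. Let $F'$, of dimension $mf_2$, be the sum of the spaces of the middle vertex and of those after it.

Consider the $s_k$ vertices of size $km$ before the middle one, where $k\ge2$. Eliminate $F'$ first, and then these vertices from the last to the first. By $(*)$, each Schur complement met in this process is scalar. So the characteristic polynomial of $(Y_i^tY_j+t_i\delta_{ij}I)$ is, up to sign, a $km$-th power. Proposition~\ref{prop.rect} therefore applies with $\mu=km$.

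Since $\beta(km)\le k\beta\le k^2\beta/2$, its main term is at most $\frac\beta2ks_kf_2$. Moreover $\sum_kks_k=f_1$, so the Cauchy--Schwarz inequality gives $\sum_k\sqrt{s_k}\le\sqrt{f(1+\log n)}$. The edges from the first part to $F'$ thus contribute at most
$$\frac\beta2f_1f_2+Cmf^{3/2}\sqrt{\log n}.$$
By $(*)$, the edges from the middle vertex to later vertices form a conformal space, of dimension at most $mf$.

Repeat the argument inside the two parts, before and after the middle vertex. Each pair of vertices is counted at most once in the main terms, which add up to at most $\frac\beta4f^2$. The errors at depth $\ell$ add up to at most $C2^{-\ell/2}mf^{3/2}\sqrt{\log n}$. Finally,
$$\frac\beta2s^2+\beta sf+\frac\beta4f^2=\frac\beta2n^2-\frac\beta4f^2 .\qedhere$$
\end{proof}

This proves \eqref{rough}.

\subsection{Construction of the symmetry}

\begin{proposition}\label{prop.sym}
If $n/\log n\ge Cm^{10}$ and $\dim W\ge M_n(\beta)$, then all vertices of $W$ are simple. Moreover, after a block diagonal orthogonal conjugation, $W=\cH_n(K)$ with $\dim K=\beta$.
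\end{proposition}

\begin{proof}
Call an edge between simple vertices \emph{regular} if it has dimension $\beta$. At most $q+2n$ edges between simple vertices are not regular. Put $\delta=1/(200m^2)$. If $C$ is large enough, Proposition~\ref{prop.count} gives
$$f^2+q+2n\le\delta^2n^2 .$$
So at least half of the simple vertices have at most $\delta n$ irregular edges to other simple vertices. Among them, choose $o,o',o''$ pairwise joined by regular edges.

Let the \emph{core} consist of $o$, $o'$, and all simple vertices joined to each of $o,o',o''$ by a regular edge. Let $F$ be the sum of all other vertex spaces. Then
\begin{equation}\label{smallF}
\dim F\le5\delta mn=\frac n{40m}.
\end{equation}

\emph{The algebra on the core.} Let $j\ne o,o'$ be in the core. The three edges of the triangle $o,o',j$ are maximal. This is automatic if $\beta\le2$. If $\beta=4$, it is Lemma~\ref{lem.K4} with $o''$ as the fourth vertex. By Lemmas~\ref{lem.schur} and~\ref{lem.triangle}, we can identify all core spaces with $\bR^m$ in such a way that $\cV_{oj}=K$ for every core vertex $j\ne o$. Here $K$ is a fixed maximal conformal algebra of dimension $\beta$.

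Let $i\ne j$ be in the core. Let $Y_i\in\cW_i$, $Y_j\in\cW_j$, and let $Z\in W$ be supported on $F$. We claim that
\begin{equation}\label{inK}
\cV_{ij}\subset K,\qquad Y_i^tY_j\in K,\qquad Y_i^tZY_j\in K .
\end{equation}
If $i$ or $j$ is $o$, this is Lemma~\ref{lem.schur}. Otherwise, apply that lemma to the pair $o,j$, with $E_i\oplus F$ in place of $F$. Use the identity $E_o\to E_i$ as the map from $E_o$, and the matrix $\left(\begin{smallmatrix}0&Y_i^t\\Y_i&Z\end{smallmatrix}\right)$ on $E_i\oplus F$. The power $p=0$, with an element of $\cV_{ij}$ as the map from $E_j$, gives the first assertion. The powers $p=1,2$, with $Y_j$, give the other two.

\emph{Extension to a part of $F$.} Let $\fA$ be the commutant of $K$. Call a core vertex $j$ \emph{bad} if $Y^tY'\notin K$ for some $Y,Y'\in\cW_j$. Choose bases of all the $\cW_j$, and form the Gram matrix $\Gamma=(Y^tY')$ of all these basis elements. Its rank is at most $\dim F$.

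Let $b\in\fA$ act diagonally. By \eqref{inK}, the commutator of $\Gamma$ and $b$ is block diagonal, with one block for each core vertex. For generic $b$, the block of every bad vertex is non-zero. The commutator has rank at most $2\dim F$, so there are at most $2\dim F$ bad vertices.

Discard the bad vertices. Consider the span of the ranges of the elements of the remaining $\cW_j$. As long as removing one vertex decreases this span, discard that vertex. This happens at most $\dim F$ times. Call the remaining vertices \emph{good}, and let $F_0$ be the final span. It is still spanned when any one good vertex is omitted.

On the good vertices, the Gram matrix commutes with $\fA$. So the formula
$$b\cdot Ye=Ybe\qquad(b\in\fA,\ e\in\bR^m,\ Y\in\cW_j,\ j\text{ good})$$
defines an action of $\fA$ on $F_0$, compatible with transposition. The sum $E_*$ of $F_0$ and of all core spaces is thus an $\fA$-module, of dimension $mn_*$ for some integer $n_*\ge n/2$.

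The compression of $W$ to $E_*$ commutes with $\fA$. For edges inside the core, this is \eqref{inK}. For $\cW_j$ with $j$ good, it holds by construction. For a discarded $j$, it follows from $Y_i^tY_j\in K$ for all good $i$. For $Z$ supported on $F$ and $j$ good, \eqref{inK} shows that the projections on $F_0$ of $ZY_jbe$ and of $ZY_je$, the latter multiplied by $b$, have the same scalar products with all vectors $Y_ie'$ with $i\neq j$ good. These vectors span $F_0$.

\emph{Conclusion.} The compression of $W$ therefore has dimension at most $M_{n_*}(\beta)$. Put $u=\dim F-\dim F_0=m(n-n_*)$. In the kernel of the compression, each discarded vertex contributes a conformal space of maps into $F\ominus F_0$, of dimension at most $u$. The matrices supported on $F$ contribute at most $u\dim F$. By \eqref{smallF},
$$\dim W\le M_{n_*}(\beta)+4u\dim F\le M_{n_*}(\beta)+\frac n{10}(n-n_*).$$
On the other hand, $M_n(\beta)-M_{n_*}(\beta)\ge n_*(n-n_*)$. Hence $n_*=n$, and $W$ is the whole space of symmetric matrices commuting with $\fA$.

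Since $P_jWP_j=\bR P_j$, each $E_j$ is an irreducible $\fA$-module. It can therefore be identified with $\bR^m$.
\end{proof}

This proves that $\dim V\le M_n(\beta)$ in the stated range.

\subsection{The case of equality}

It remains to go back from $W$ to $V$.

\begin{lemma}\label{lem.rigid}
Let $V$ be an $m$-pencil whose block pencil is $\cH_n(K)$, with $\dim K=\beta(m)$. Then $V$ is congruent to $\cH_n(K)$.
\end{lemma}

\begin{proof}
First, no $m$-pencil strictly contains $\cH_k(K)$. Indeed, apply Proposition~\ref{prop.deg} to an $m$-pencil containing $\cH_k(K)$, using the diagonal projections. Its edges are conformal and contain the maximal space $K$. So it has the same dimension as $\cH_k(K)$.

We argue by induction on $n$, the case $n=1$ being clear. Let $F=E_1^\perp$. After a congruence on $F$, the subspace $V_1$ from the proof of Proposition~\ref{prop.deg} is $\cH=\cH_{n-1}(K)$. A further congruence, which fixes $V_1$, brings a positive definite element of $V$ to the form $P_1+B$, with $B$ supported on $F$.

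The space $V$ is spanned by this element and by elements $\left(\begin{smallmatrix}0&Y^t\\Y&Z\end{smallmatrix}\right)$. Taking Schur complements, we see that
$$tB+Z-t^{-1}YY^t+X$$
has rank divisible by $m$ for all $t\ne0$ and $X\in\cH$. By the first paragraph, $B$, $Z$ and $YY^t$ belong to $\cH$. So $V$ is the direct sum of $\bR P_1$, of $\cH$, and of an off-diagonal space $\mathcal R\subset\operatorname{Hom}(E_1,F)$. A Schur complement on $E_1$ shows that $\mathcal R$ is conformal.

If $n=2$, $\mathcal R$ is the edge $\cV_{12}$ up to orthogonal changes of basis, and we are done. Let $n\ge3$. Choose an isometry $Y_0\in\mathcal R$ and put $P=Y_0Y_0^t\in\cH$. Let $\fA$ act on $E_1$ so that $Y_0$ is $\fA$-linear. For $Y\in\mathcal R$, the map
$$(I-P)Y=(I-P)(YY_0^t+Y_0Y^t)Y_0$$
is then $\fA$-linear.

If $Y\neq0$, its range is an irreducible $\fA$-module, because $YY^t\in\cH$. If $(I-P)Y\ne0$, then $I-P$ is injective on this range, so $Y$ itself is $\fA$-linear. Such elements $Y$ exist, since $\cV_{12}$ and $\cV_{13}$ come from elements with different ranges. They form the complement of a proper subspace of $\mathcal R$, and thus span $\mathcal R$. So $V$ commutes with $\fA$, and the dimension gives equality.
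\end{proof}

If $V=g\cH_n(K)g^t$ contains $I$, write $I=gX_0g^t$. Then $gX_0^{1/2}$ is orthogonal, and congruence by $X_0^{1/2}$ preserves $\cH_n(K)$. So $V$ is orthogonally conjugate to $\cH_n(K)$. This completes the proof of Theorem~\ref{thm.space}.

\begin{proof}[End of the proof of Theorem~\ref{thm.gauss}]
Point 3 follows from Theorem~\ref{thm.space} and Proposition~\ref{prop.support}. For point 1, the classical models give existence. By point 3, the only other integer which could occur for large $n$ is $a=3$, when $4\mid m$. By point 2, it occurs for at most finitely many $n$.
\end{proof}

The following table summarizes the results. For $n=2$, the support of a model contains two complementary projections. The exponent is then the dimension of a square conformal space, and every such dimension occurs by Theorem~\ref{thm.exp}. The last two columns concern large $n$, with $m$ fixed.

\begin{center}
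\begin{tabular}{|c|c|c|c|}\hline
$m$ & exponents for $n=2$ & integer exponents & largest space\\ \hline\hline
odd & $1$ & $1$ & $\cH_n(\bR)$\\ \hline
$2 \bmod 4$ & $1,2$ & $1,2$ & $\cH_n(\bC)$\\ \hline
$4 \bmod 8$ & $1,2,3,4$ & $1,2,4$ & $\cH_n(\bH)$\\ \hline
$0 \bmod 8$ & $1,\dots,\rho(m)$ & $1,2,4$ & $\cH_n(\bH)$\\ \hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{BZ} D. Bakry and M. Zani. Random symmetric matrices on Clifford algebras. arXiv:1312.6291, 2013.

\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234:419--487, 2023.

\bibitem{Di} G. A. Dirac. In abstrakten Graphen vorhandene vollst\"andige 4-Graphen und ihre Unterteilungen. \emph{Math. Nachr.}, 22:61--85, 1960.

\bibitem{DKK} J. Draisma, H. Kraft and J. Kuttler. Nilpotent subspaces of maximal dimension in semisimple Lie algebras. \emph{Compos. Math.}, 142:464--476, 2006.

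\bibitem{DE} I. Dumitriu and A. Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.}, 43:5830--5847, 2002.

\bibitem{Dy} F. J. Dyson. The threefold way. Algebraic structure of symmetry groups and ensembles in quantum mechanics. \emph{J. Math. Phys.}, 3:1199--1215, 1962.

\bibitem{Ed} A. Edelman. The random matrix technique of ghosts and shadows. \emph{Markov Process. Related Fields}, 16:783--792, 2010.

\bibitem{Fo} P. J. Forrester. Octonions in random matrix theory. arXiv:1610.08081, 2016.

\bibitem{FRS} S. Friedland, J. W. Robbin and J. H. Sylvester. On the crossing rule. \emph{Comm. Pure Appl. Math.}, 37:19--37, 1984.

\bibitem{HP} D. Holcomb and E. Paquette. Tridiagonal models for Dyson Brownian motion. arXiv:1707.02700, 2017.

\bibitem{HIM} C.-P. Huang, D. Inauen and G. Menon. Motion by mean curvature and Dyson Brownian motion. arXiv:2210.11347, 2022.

\bibitem{Hu} A. Hurwitz. \"Uber die Komposition der quadratischen Formen. \emph{Math. Ann.}, 88:1--25, 1923.

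\bibitem{JNW} P. Jordan, J. von Neumann and E. Wigner. On an algebraic generalization of the quantum mechanical formalism. \emph{Ann. of Math.}, 35:29--64, 1934.

\bibitem{KV} I. Klep and J. Vol\v{c}i\v{c}. Free loci of matrix pencils and domains of noncommutative rational functions. \emph{Comment. Math. Helv.}, 92:105--130, 2017.

\bibitem{La} T. J. Laffey. A counterexample to Kippenhahn's conjecture on Hermitian pencils. \emph{Linear Algebra Appl.}, 51:179--182, 1983.

\bibitem{Lax} P. D. Lax. The multiplicity of eigenvalues. \emph{Bull. Amer. Math. Soc.}, 6:213--214, 1982.

\bibitem{Li} S. Li. Dyson processes on the octonion algebra. arXiv:1504.00403, 2015.

\bibitem{Ra} J. Radon. Lineare Scharen orthogonaler Matrizen. \emph{Abh. Math. Sem. Univ. Hamburg}, 1:1--14, 1922.

\end{thebibliography}

\end{document}
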